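# Sharp Covariance Bounds and Optimal Weights for SPSA-based Consensus in Distributed Multi-Target Tracking

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The weighted SPSA-based consensus algorithm, with one weight per target, is studied under noise whose successive differences are bounded in mean square and are independent of the current randomization. For preassigned trajectories of bounded speed in dimension two or more, we give a necessary and sufficient condition for the covariance matrix of residuals to stay bounded. For each target, we find an asymptotic upper bound with the least possible trace and norm. These results hold for all gains and all i.i.d. directed networks with square-integrable link weights. For slow targets and a strongly connected balanced mean graph, we then derive asymptotically optimal weights and sampling probabilities. If the targets may evade, subject to bounds on their mean-square and peak speeds, the tuned algorithm is asymptotically minimax with the exact constant among all trackers with the same probing limits. For preassigned trajectories, its root-mean-square errors are asymptotically within a factor 2.03 of those of any such tracker.**

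## I. INTRODUCTION

A sensor network that follows many targets has to divide its measurements among them, often without a statistical model of the noise or the maneuvers. Simultaneous perturbation stochastic approximation (SPSA) [2] suits this task, since random probing removes the bias caused by arbitrary bounded noise [3]. Combinations of SPSA with consensus were developed in [4]–[6], and an accelerated variant is discussed in [7].

Erofeeva, Granichin, Granichina, Proskurnikov and Sergeenko [1] introduced weights for targets of different speeds. Their Theorem 1 states an asymptotic upper bound on the covariance matrix of residuals for every positive step-size. The equation defining that bound contains free parameters and the current residual, and no lower bound accompanies it. The choice of weights is left open in [1].

The analyses in [3]–[6], and the general constant-gain theory in [8], give upper estimates of the error. Exact second moments are known when the disturbances have a specified law, for example for diffusion networks with random-walk drift [9] and for linear systems with i.i.d. coefficients and noise [10]. For unknown drift, Khodadadian [11] proved that a constant step-size is minimax up to a constant factor. His lower bound concerns one scalar target observed directly.

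This paper improves on these results in two ways.

1. Theorem 1 computes the worst case of the algorithm exactly, for each target, over all preassigned trajectories and admissible noises. It also gives the exact stability region, which shows that [1, Theorem 1] needs a restriction on the step-size.
2. Theorem 2 solves the tuning problem of [1] for slow targets. For evading targets, it determines exactly which vectors of errors are asymptotically attainable. Competing trackers may be centralized, nonlinear or accelerated, and may choose targets and probing directions adaptively.

The proofs use several known ideas: second-moment operators [10], iteration of monotone concave maps [12], and the van Trees inequality [13]. The evading target in the lower bound is motivated by the principle that following an unstable mode requires information at a rate set by its growth [14].

Section II fixes the notation, and Sections III and IV describe the problem and the algorithm. The theorems are stated in Section V and illustrated in Section VI. Section VII concludes, and the Appendix contains the proofs.

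## II. PRELIMINARIES

We write $\|x\|$ for the Euclidean norm and $\|x\|_2=(\mathbb E\|x\|^2)^{1/2}$. The vector of $n$ ones is $\mathbf 1$, and $\mathbb J=\mathbf 1\mathbf 1^T$. Symmetric matrices are compared as quadratic forms. The symbol $\mathrm{diag}_i\{\cdot\}$ denotes a diagonal or block-diagonal matrix, and $\mathcal D(X)$ is the diagonal part of $X$. If $C$ consists of $n\times n$ blocks $C^{ij}$ of size $d\times d$, then $\mathrm{Tr}\,C=[\mathrm{tr}\,C^{ij}]$.

Let $\mathcal H$ be a linear order-preserving map of symmetric matrices, with spectral radius $\rho(\mathcal H)$. Every symmetric matrix lies between two multiples of $I$. Therefore
$$\rho(\mathcal H)<1\iff \mathcal H^j(I)\to0\iff \textstyle\sum_j\mathcal H^j(I)\text{ converges}.\tag{1}$$

A weighted directed graph with adjacency matrix $B=[b^{i,j}]$, $b^{i,j}\ge0$, has Laplacian $L=\mathrm{diag}_i\{\sum_jb^{i,j}\}-B$. The graph is *balanced* if $\mathbf 1^TL=0$. If it is also strongly connected, then $L+L^T$ is the Laplacian of a connected undirected graph and is positive definite on $\mathbf 1^\perp$.

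## III. MULTI-SENSOR MULTI-TARGET PROBLEM

There are $n$ sensors and $m$ targets. Target $l$ has position $r_t^l\in\mathbb R^d$, where $d\ge2$, and makes steps $\xi_t^l=r_t^l-r_{t-1}^l$.

### A. Measurements

We use the measurement model of [1, eq. (5)]. Round $k$ consists of the instants $2k-1$ and $2k$. In this round, sensor $i$ selects one target $h_k^i$ and two points, and receives
$$y_t^i=\|x_t^i-r_t^{h_k^i}\|^2+v_t^i,\qquad t=2k-1,\ 2k.$$
Put $\tilde v_k^i=v_{2k}^i-v_{2k-1}^i$, and let $\chi_k^{i,l}$ be the indicator of $\{h_k^i=l\}$.

After the round, sensor $i$ holds an estimate $\hat r_k^{i,l}$ of each target. The residuals are
$$e_k^{i,l}=\hat r_k^{i,l}-r_{2k}^l,\qquad e_k^l=\mathrm{col}\{e_k^{1,l},\dots,e_k^{n,l}\}.$$
As in [1], the covariance matrix of a residual $e$ means $\mathbb E\,ee^T$. Initial positions and estimates are fixed and deterministic.

### B. Competing Trackers

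Fix $R\ge\beta>0$. A *tracker* is any randomized rule that computes the selected targets, the points and the estimates from all measurements already made in the network, subject to
$$\|x_{2k}^i-x_{2k-1}^i\|\le2\beta,\qquad \|x_{2k-1}^i-\hat r_{k-1}^{i,h_k^i}\|\le R.\tag{2}$$
A probing limit is needed because the signal-to-noise ratio grows with the distance between the two points. Communication and memory are unrestricted.

## IV. WEIGHTED SPSA-BASED CONSENSUS ALGORITHM

Sensor $i$ draws $h_k^i=l$ with probability $p_l>0$, and draws $\Delta_k^i$ uniformly from $\{\pm d^{-1/2}\}^d$. The active links have a random adjacency matrix $B_k$ with Laplacian $L_k$. The algorithm of [1] is
$$\begin{aligned}
x_{2k}^i&=\hat r_{k-1}^{i,h_k^i}+\beta\Delta_k^i,\qquad x_{2k-1}^i=\hat r_{k-1}^{i,h_k^i}-\beta\Delta_k^i,\\
\hat r_k^{i,l}&=\hat r_{k-1}^{i,l}-\alpha\psi_l\Big[\chi_k^{i,l}\Delta_k^i\frac{y_{2k}^i-y_{2k-1}^i}{2\beta}+\gamma\sum_jb_k^{i,j}\big(\hat r_{k-1}^{i,l}-\hat r_{k-1}^{j,l}\big)\Big].
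\end{aligned}\tag{3}$$
Here $\alpha>0$ and $\gamma\ge0$. There is one weight $\psi_l>0$ per target, as in the experiments of [1]. That paper takes $p_l=1/m$. Algorithm (3) satisfies (2).

## V. MAIN RESULTS

An *environment* consists of the trajectories, the noise and a filtration $(\mathcal F_k)$. The randomization used in round $k$ is $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$.

*Assumption 1:* In (3), the variables $B_k$, $h_k^i$, $\Delta_k^i$, $i=1,\dots,n$, are mutually independent. The $B_k$ are identically distributed and square integrable.

*Assumption 2:* The noises $v_{2k-1}^i,v_{2k}^i$ are $\mathcal F_{k-1}$-measurable, and $\|\tilde v_k^i\|_2\le c$, where $c>0$.

Thus the noise may be biased and may depend on past estimates. We consider two classes of motion, with constants $\delta_l>0$ and $D>0$.

*Assumption 3 (preassigned motion):* The trajectories are $\mathcal F_0$-measurable, and $\|\xi_t^l\|\le\delta_l$.

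*Assumption 4 (evasive motion):* The steps $\xi_{2k-1}^l,\xi_{2k}^l$ are $\mathcal F_{k-1}$-measurable, $\|\xi_t^l\|_2\le\delta_l$, and $\|\xi_t^l\|\le D$.

Assumption 4 lets a target react to the estimates, which [1] excludes. Some condition beyond the second moment of the steps is unavoidable, since the measurements contain $\|\xi_{2k}^l\|^2$.

### A. The Sharp Covariance Bound

*Definition 1.* A symmetric matrix $\Sigma$ is an *asymptotic upper bound* for a residual $e_k$ if $\mathbb E\,e_ke_k^T\le\Sigma+o(1)$ as $k\to\infty$ in every admissible environment.

Fix a target and omit its index. Put
$$a=\alpha\psi,\quad \mu=\frac{2ap}{d},\quad \kappa=\frac{\mu^2}{p},\quad \nu=\frac{a^2p}{4\beta^2d},\quad \phi=\frac{2\delta}{\mu},\quad \theta=1-\frac1d .$$
With $A_k=(1-\mu)I_n-a\gamma L_k$, define the following maps of symmetric $n\times n$ matrices:
$$\mathcal A(X)=\mathbb E\,A_kXA_k^T,\qquad \mathcal H=\mathcal A+\eta\,\mathcal D,\qquad \eta=\kappa(d-p)+4\nu\delta^2 .$$
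Consider the equations
$$W=\mathcal A(W)+\kappa(2-p)\big(\mathcal D(W)+\phi^2I\big),\tag{4}$$
$$T=\mathcal A(T)+\kappa(d-p)\big(\mathcal D(T)+\phi^2I\big)+\nu d\;\mathrm{diag}_i\Big\{\Big(c+2\delta\sqrt{\phi^2+T^{ii}/d+\theta W^{ii}}\Big)^2\Big\},\tag{5}$$
and set
$$S=(\phi-\tfrac32\delta)^2\,\mathbb J+T/d+\theta W.\tag{6}$$

**Theorem 1:** Let Assumptions 1–3 hold for algorithm (3).

a) The residual $e_k^l$ has an asymptotic upper bound if and only if $\rho(\mathcal H)<1$.

b) In that case, (4) and (5) have unique solutions $W\ge0$ and $T\ge0$, and $S\otimes I_d$ is an asymptotic upper bound. For every sensor $i$,
$$\lim_{k\to\infty}\ \sup_{\text{environments}}\mathbb E\|e_k^{i,l}\|^2=(\phi-\tfrac32\delta)^2+T^{ii}.\tag{7}$$

c) Every asymptotic upper bound $\Sigma$ for $e_k^l$ satisfies $\mathrm{Tr}\,\Sigma\ge dS$. Hence $S\otimes I_d$ has the least trace and the least spectral norm among all bounds. Moreover, $S'\otimes I_d$ is a bound if and only if $S'\ge S$.

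d) Suppose $\rho(\mathcal H_l)<1$ for all $l$, and let $S_l^0$ be given by (4)–(6) with $\nu$ replaced by $0$. For any $\omega_l>0$ with $\sum_l\omega_l=1$, the joint residual $\mathrm{col}\{e_k^1,\dots,e_k^m\}$ has the asymptotic upper bound
$$\mathrm{diag}_l\big\{\big(S_l+(\omega_l^{-1}-1)S_l^0\big)\otimes I_d\big\}.$$

No connectivity assumption is needed. Equation (4) is linear, and the proof shows that (5) can be solved by iteration from $T=0$. Sharpness is asserted for the block of each target, and not for the joint bound in d).

**Corollary 1:** The condition $\rho(\mathcal H)<1$ implies $\eta<n\mu(2-\mu)$. For $n=1$ the two conditions are equivalent, and they read $\alpha\psi_l<4\beta^2/(4\beta^2+\delta_l^2)$.

### B. Optimal Weights and the Attainable Errors

Let $\delta_l=\varepsilon^3\delta_l^\circ$ with $\varepsilon\to0$. The numbers $\delta_l^\circ,n,m,d,c,\beta,R,D$ and the law of $B_k$ stay fixed. The worst-case error of a tracker is
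$$\mathcal E_l=\limsup_{k\to\infty}\ \sup_{\text{environments}}\ \max_i\|e_k^{i,l}\|_2 .$$

*Definition 2.* A positive vector $s=(s_1,\dots,s_m)$ is *attainable* if there are trackers, one for each $\varepsilon$, with $\limsup_{\varepsilon\to0}\mathcal E_l/\varepsilon\le s_l$ for all $l$.

Put
$$K=\frac{d^2c^2}{4n\beta^2},\qquad \Theta(s)=K\sum_{l=1}^m\frac{\delta_l^\circ}{s_l^3}.$$
For given probabilities $p_l$, consider the tuning
$$\alpha\psi_l=\frac{2d\,\sigma_l^2}{K},\qquad \sigma_l=\Big(\frac{K\delta_l}{p_l}\Big)^{1/3},\qquad \gamma=\frac1\varepsilon.\tag{8}$$

**Theorem 2:** Let Assumptions 1 and 2 hold, and let the graph of $\mathbb EB_k$ be strongly connected and balanced.

a) For fixed $p_l$, algorithm (3) with tuning (8) has $\mathcal E_l\le(1+O(\sqrt\varepsilon))\sigma_l$ under Assumption 4, and $\mathcal E_l\le(\frac{\sqrt3}2+O(\sqrt\varepsilon))\sigma_l$ under Assumption 3.

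b) Under Assumption 3, every choice of $\alpha,\psi_l,p_l,\gamma$ and of the graph in (3) gives $\mathcal E_l\ge\frac{\sqrt3}2\sigma_l-\frac32\delta_l$. Thus the weights (8) are asymptotically optimal.

c) Under Assumption 4, a vector $s$ is attainable **if and only if $\Theta(s)\le1$**. Every such vector is attained by (3) and (8) with $p_l\propto\delta_l^\circ/s_l^3$.

d) Under Assumption 3, algorithm (3) attains $s$ if and only if $\Theta(s)\le(4/3)^{3/2}$. No tracker attains $s$ if $\Theta(s)>9\sqrt2$. In particular, if some tracker attains $s$, then (3) attains $2.03\,s$.

Balance can always be arranged on a strongly connected mean graph. It suffices to multiply row $i$ of $B_k$ by the $i$-th entry of a positive left null vector of $\mathbb EL_k$. This adds no links.

**Corollary 2:** In the setting of Theorem 2c), the least attainable value of $\sum_ls_l^2$ is
$$K^{2/3}\Big(\sum_l(\delta_l^\circ)^{2/5}\Big)^{5/3}.$$
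It is attained by (3) and (8) with $p_l\propto\psi_l\propto\delta_l^{2/5}$.

All proofs are in the Appendix.

## VI. EXAMPLE

The experiment in [1] has $n=3$, $m=6$, $d=2$, $\alpha=0.05$ and $\beta=0.1$. Its fast targets have $\delta=0.6$, and one of the weights tested for them is $\psi=10$. Then $\mu=1/12$ and
$$\eta=119/144>69/144=n\mu(2-\mu).$$
By Corollary 1, no covariance bound exists for this weight, whatever the graph and $\gamma$. This worst-case statement is compatible with that experiment, whose steps are random and typically shorter than $\delta$.

The two groups of targets in [1] differ in speed by a factor of 3. In the slow regime with uniform sampling, (8) gives the weight ratio $3^{2/3}\approx2.08$. If sampling is optimized too, both the weights and the probabilities have ratio $3^{2/5}\approx1.55$.

## VII. CONCLUSION

For preassigned trajectories, we found the exact stability region of the weighted SPSA-based consensus algorithm and a sharp covariance bound for each target. For slow targets, we obtained asymptotically optimal weights, which use the speed and noise bounds. Against slow evading targets, no tracker satisfying (2) asymptotically improves on the tuned algorithm. For preassigned trajectories, the minimax constant over all trackers is determined here only within a factor 2.03.

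## APPENDIX

### A. The Residual Recursion

Fix a target and put
$$g_k^i=e_{k-1}^i-\xi_{2k-1}-\tfrac12\xi_{2k},\qquad w_k^i=\tilde v_k^i-2\xi_{2k}^Tg_k^i .$$
If $\chi_k^i=1$, the two vectors $x_t^i-r_t$ equal $g_k^i\pm(\beta\Delta_k^i-\xi_{2k}/2)$. Hence $y_{2k}^i-y_{2k-1}^i=4\beta(\Delta_k^i)^Tg_k^i+w_k^i$, and
$$\begin{aligned}
e_k&=(A_k\otimes I_d)g_k-\tfrac12\mathbf 1\otimes\xi_{2k}-N_k,\\
N_k^i&=\big(2a\chi_k^i\Delta_k^i(\Delta_k^i)^T-\mu I\big)g_k^i+\frac a{2\beta}\chi_k^i\Delta_k^iw_k^i .
\end{aligned}\tag{9}$$
The steps are bounded, so all these vectors are square integrable by induction.

Given $\mathcal F_{k-1}$ and $B_k$, the vectors $N_k^i$ are independent and centered. Odd moments of $\Delta$ vanish, and for symmetric $M$,
$$d^2\,\mathbb E\,\Delta\Delta^TM\Delta\Delta^T=(\mathrm{tr}M)I+2M-2\mathcal D(M).$$
Therefore the conditional covariance of $N_k^i$ is
$$\kappa\,\Phi\big(g_k^i(g_k^i)^T\big)+\nu(w_k^i)^2I,\qquad \Phi(M)=(\mathrm{tr}M)I+(2-p)M-2\mathcal D(M).\tag{10}$$
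The map $\Phi$ preserves order, because $\kappa\Phi(gg^T)$ is a covariance matrix for every $g$. Also $\Phi(I)=(d-p)I$ and $\mathrm{tr}\,\Phi(M)=(d-p)\,\mathrm{tr}M$.

### B. Proof of Theorem 1

**Lemma 1:** Let $\mathcal H$ be linear and order-preserving, with $\rho(\mathcal H)<1$. For $X\ge0$, let
$$F(X)=\mathcal H(X)+\mathrm{diag}_i\big\{a_i+b\sqrt{c_i+X^{ii}}\big\},\qquad a_i>0,\quad b,c_i\ge0 .$$
Then $F$ has a unique fixed point $T\ge0$. If $0\le X_k\le F(X_{k-1})+o(1)$, then $X_k\le T+o(1)$. If $0\le X_k=F(X_{k-1})+o(1)$, then $X_k\to T$.

*Proof.* The map $F$ is continuous and monotone. For $Y=\sum_j\mathcal H^j(I)$ and large $t$, we have $F(tY)=tY-tI+O(\sqrt t)\le tY$. So the iterates $F^j(0)$ increase to a fixed point $T\ge a_0I$, where $a_0=\min_ia_i$.

Choose $q\in(0,1)$ with $qT\le a_0I$. The inequality $\sqrt{c_i+tx}\le t\sqrt{c_i+x}$ holds for $t\ge1$ and reverses for $0\le t\le1$. It gives
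$$F((1+s)T)\le(1+(1-q)s)T\quad(s\ge0),$$
$$F((1-s)T)\ge(1-(1-q)s)T\quad(0\le s\le1).$$
Thus the least $s_k\ge0$ with $X_k\le(1+s_k)T$ obeys $s_k\le(1-q)s_{k-1}+o(1)$, and tends to zero. In the case of equality, the same argument applies from below. Constant sequences give uniqueness. ∎

*Step 1: conditional moments.* Let a bar denote $\mathbb E[\,\cdot\,|\mathcal F_0]$, and let $A=\mathbb EA_k$. Since $A_k\mathbf 1=(1-\mu)\mathbf 1$, recursion (9) gives
$$\begin{aligned}
\bar g_k&=\mathbf 1\otimes f_k+(A^{k-1}\otimes I)e_0,\\
\bar e_k&=\mathbf 1\otimes\big((1-\mu)f_k-\tfrac12\xi_{2k}\big)+(A^k\otimes I)e_0,
\end{aligned}\tag{11}$$
where $f_1=-\xi_1-\frac12\xi_2$ and $f_{k+1}=(1-\mu)f_k-\frac12\xi_{2k}-\xi_{2k+1}-\frac12\xi_{2k+2}$.

Let $C_k=\mathbb E[(e_k-\bar e_k)(e_k-\bar e_k)^T|\mathcal F_0]$, and let $\mathcal A$ act on block matrices through $A_k\otimes I_d$. Then $C_0=0$ and, by (10),
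$$C_k=\mathcal A(C_{k-1})+P_k+\mathrm{diag}_i\Big\{\kappa\Phi\big(C_{k-1}^{ii}+\bar g_k^i(\bar g_k^i)^T\big)+\nu\,\overline{(w_k^i)^2}\,I\Big\}.\tag{12}$$
Here $P_k\ge0$ is the deterministic second-moment matrix of $\big((A_k-A)A^{k-1}\otimes I\big)e_0$.

*Step 2: necessity in a).* Take any deterministic trajectory with $\|\xi_t\|=\delta$, and let $\tilde v_k^i=\pm c$ with independent fair signs. Then $\mathbb E(w_k^i)^2=c^2+4\mathbb E(\xi_{2k}^Tg_k^i)^2$.

If $\mathbb EC_{k-1}\ge Y\otimes I$, this quantity is at least $c^2+4\delta^2Y^{ii}$, and (12) yields $\mathbb EC_k\ge(\mathcal H(Y)+\nu c^2I)\otimes I$. Consequently,
$$\mathbb EC_k\ge\nu c^2\sum_{j<k}\mathcal H^j(I)\otimes I_d .$$
By (1), this is unbounded if $\rho(\mathcal H)\ge1$.

From now on, let $\rho(\mathcal H)<1$. The matrix $\mathcal H^k(I)$ dominates both $A^k(A^k)^T$ and $\eta^kI$. Hence $A^k\to0$, $P_k\to0$ and $\eta<1$. Since $\eta\ge\mu^2(d/p-1)\ge\mu^2$, we get $\mu<1$. Induction then gives $\|f_k\|\le\phi$, so
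$$\|\bar g_k^i\|\le\phi+o(1),\qquad \|(1-\mu)f_k-\tfrac12\xi_{2k}\|\le\phi-\tfrac32\delta.\tag{13}$$
The $o(1)$ terms here and in Steps 3 and 4 are deterministic and uniform over environments.

*Step 3: the traceless part.* For a $d\times d$ matrix $M$, put
$$M^\pm=M-\mathcal D(M)\pm\Big(\mathcal D(M)-\frac{\mathrm{tr}M}dI\Big).$$
Thus $M^+$ is the traceless part of $M$. We bound $M^+$ and $M^-$ together, because they satisfy a relation with nonnegative coefficients:
$$\Phi(M)^\pm=(1-p)M^\pm+M^\mp .\tag{14}$$
This holds because $\Phi$ multiplies the off-diagonal part by $2-p$ and the traceless diagonal part by $-p$.

We also have $(gg^T)^\pm\le\theta\|g\|^2I$. For the plus sign this is clear. For the minus sign, let $u$ be a unit vector. Then $\sum_su_s^2g_s^2\ge(u^Tg)^2/d$, and since $d\ge2$,
$$u^T(gg^T)^-u=(u^Tg)^2-2\sum_su_s^2g_s^2+\frac{\|g\|^2}d\le\theta\|g\|^2 .$$

Apply the two operations to every block of (12). They commute with $\mathcal A$, which forms linear combinations of blocks, and they annihilate the term containing $w$. Induction on both signs at once, using (13) and (14), gives almost surely
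$$C_k^\pm\le\theta\,W_k\otimes I_d .$$
Here $W_0=0$ and
$$W_k=\mathcal A(W_{k-1})+\kappa(2-p)\big(\mathcal D(W_{k-1})+\phi^2I\big)+o(1)I .$$
The linear part of this recursion preserves order and is dominated by $\mathcal H$. By (1), equation (4) has a unique solution $W\ge0$, and $W_k\to W$. Therefore
$$C_k\le\Big(\frac1d\mathrm{Tr}\,C_k+\theta W\Big)\otimes I_d+o(1).\tag{15}$$

*Step 4: the trace part.* Let $T_k=\mathbb E\,\mathrm{Tr}\,C_k$. Since $\xi_{2k}$ is $\mathcal F_0$-measurable, (13) and (15) imply
$$\mathbb E(\xi_{2k}^Tg_k^i)^2\le\delta^2\big(\phi^2+T_{k-1}^{ii}/d+\theta W^{ii}\big)+o(1).\tag{16}$$
By Minkowski's inequality,
$$\|w_k^i\|_2\le c+2\|\xi_{2k}^Tg_k^i\|_2 .\tag{17}$$

Denote the right side of (5) by $F(T)$. Expanding the square shows that $F$ has the form in Lemma 1, with $a_i\ge\kappa(d-p)\phi^2>0$. Take block traces and expectations in (12), and use (13), (16) and (17). The square root is uniformly continuous, so $T_k\le F(T_{k-1})+o(1)$.

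By Lemma 1, (5) has a unique solution $T\ge0$, and $T_k\le T+o(1)$. Now
$$\mathbb E\,e_ke_k^T=\mathbb E\,\bar e_k\bar e_k^T+\mathbb EC_k .$$
Together with (11), (13) and (15), this proves that $S\otimes I_d$ is a bound. It also proves the upper estimate in (7).

*Step 5: sharpness.* Fix $u\in\{\pm d^{-1/2}\}^d$ and a trivial $\mathcal F_0$. Take
$$\xi_t=\delta u,\qquad v_{2k-1}^i=0,\qquad v_{2k}^i=-c\,\frac{u^Tg_k^i}{\|u^Tg_k^i\|_2},$$
with $v_{2k}^i=c$ if the denominator vanishes. This environment is admissible and gives equality in (17). By (11), $\bar g_k^i\to-\phi u$ and $\bar e_k^i\to-(\phi-\frac32\delta)u$.

All $u_s^2$ are equal, so $u^TM^+u=u^TM^-u$ for every $M$. By (12) and (14), the matrices $\theta^{-1}[u^T(C_k^{ij})^+u]_{i,j}$ satisfy the recursion for $W_k$, up to $o(1)$. They therefore converge to $W$, and (16) is an equality up to $o(1)$.

It follows that $T_k=F(T_{k-1})+o(1)$, so $T_k\to T$. This completes the proof of (7). It also shows that
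$$\mathbb E\big((z\otimes u)^Te_k\big)^2\to z^TSz\qquad\text{for every }z\in\mathbb R^n .$$
Any bound $\Sigma$ thus satisfies $(z\otimes u)^T\Sigma(z\otimes u)\ge z^TSz$. Averaging over the $2^d$ vectors $u$ gives $\mathrm{Tr}\,\Sigma\ge dS$, which proves c).

*Step 6: the joint bound.* Let $e_k^{0,l}$ solve (9) with the same initial value, trajectories and randomization, but with $w\equiv0$. Steps 1, 3 and 4 with $\nu=0$ give it the bound $S_l^0\otimes I_d$. By (11), its conditional mean is that of $e_k^l$.

Let $l\ne l'$. The terms containing $w$ contribute nothing to $\mathbb E[e_k^l(e_k^{l'})^T|\mathcal F_{k-1}]$, for three reasons:

- they are odd in the perturbations, while all other terms are even;
- for different sensors, they are independent and centered;
- for the same sensor, $\chi_k^{i,l}\chi_k^{i,l'}=0$.

By induction, the cross moments between targets, given $\mathcal F_0$, are the same for $e$ and $e^0$.

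Write $\Sigma_k,\Sigma_k^0$ for the joint second-moment matrices, and $\Sigma_k^l,\Sigma_k^{0,l}$ for their diagonal blocks. The Cauchy–Schwarz inequality gives $\Sigma_k^0\le\mathrm{diag}_l\{\Sigma_k^{0,l}/\omega_l\}$. Hence
$$\Sigma_k=\Sigma_k^0+\mathrm{diag}_l\{\Sigma_k^l-\Sigma_k^{0,l}\}\le\mathrm{diag}_l\{\Sigma_k^l+(\omega_l^{-1}-1)\Sigma_k^{0,l}\},$$
and d) follows. ∎

*Proof of Corollary 1.* Let $\rho(\mathcal H)<1$, so that $\mu<1$. Each row of $A^j$ sums to $(1-\mu)^j$, and its squared norm is therefore at least $(1-\mu)^{2j}/n$. For $X\ge0$ and $t\ge0$, iteration gives
$$X\ge AXA^T+tI\ \Longrightarrow\ X^{ii}\ge\frac t{n\mu(2-\mu)} .\tag{18}$$
Apply this to $X=\sum_j\mathcal H^j(I)$, with $x=\min_iX^{ii}$ and $t=\eta x+1$. We get $n\mu(2-\mu)x\ge\eta x+1$, which proves the first claim. For $n=1$, the map $\mathcal H$ is multiplication by $(1-\mu)^2+\eta$. ∎

### C. Proof of Theorem 2, Parts a) and b)

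*Part a).* Fix a target. For small $\varepsilon$, Assumption 3 implies Assumption 4, so we begin with the latter. Tuning (8) gives
$$2\delta=\mu\sigma/2,\qquad \nu dc^2=\frac{n\mu^2K}{4p}=n\mu\sigma^2 .$$
The quantities $\sigma$ and $a\gamma$ are of exact order $\varepsilon$, while $\mu$ is of exact order $\varepsilon^2$ and $\kappa,\nu=O(\varepsilon^4)$. All estimates below are uniform over environments. Put
$$\tilde e_k=\frac1n\sum_ie_k^i,\quad Z_k=\|\tilde e_k\|_2^2,\quad Y_k=\frac1n\sum_i\|e_k^i-\tilde e_k\|_2^2,\quad Q_k=\frac1n\sum_i\|N_k^i\|_2^2 .$$

From (10) and $w^2\le(1+\varepsilon)\tilde v^2+4(1+\varepsilon^{-1})D^2\|g\|^2$, we obtain
$$Q_k\le n\mu\sigma^2+O(\varepsilon^5)+O(\varepsilon^3)(Z_{k-1}+Y_{k-1}).\tag{19}$$

Next,
$$\mathbb EA_k^TA_k=(1-\mu)^2I-(1-\mu)a\gamma\,\mathbb E(L_k+L_k^T)+O(\varepsilon^2).$$
On $\mathbf 1^\perp$ this form is at most $(1-c_0\varepsilon)I$ for small $\varepsilon$, with a constant $c_0>0$. Since $A_k$ preserves the span of $\mathbf 1$, (9) yields
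$$Y_k\le(1-c_0\varepsilon)Y_{k-1}+Q_k .\tag{20}$$

Averaging (9) over the sensors gives
$$\tilde e_k=(1-\mu)\tilde e_{k-1}-\tilde\xi_k-M_k,\tag{21}$$
where
$$\tilde\xi_k=(1-\mu)(\xi_{2k-1}+\tfrac12\xi_{2k})+\tfrac12\xi_{2k},\qquad M_k=\frac{a\gamma}n(\mathbf 1^TL_k\otimes I)e_{k-1}+\frac1n\sum_iN_k^i .$$
By balance, $M_k$ is a martingale difference. Since $L_k\mathbf 1=0$, we have $\|M_k\|_2^2\le O(\varepsilon^2)Y_{k-1}+Q_k/n$. Also $\|\tilde\xi_k\|_2\le2\delta=\mu\sigma/2$. The Minkowski and Cauchy–Schwarz inequalities give
$$\begin{aligned}
Z_k&\le\big((1-\mu)\sqrt{Z_{k-1}}+\tfrac\mu2\sigma\big)^2+\|M_k\|_2^2\\
&\le(1-\tfrac\mu2)\big((1-\mu)Z_{k-1}+\tfrac\mu2\sigma^2\big)+\|M_k\|_2^2 .
\end{aligned}$$

Combining this with (19) and (20), we find that $U_k=Z_k+\sqrt\varepsilon\,Y_k$ satisfies
$$U_k\le\big(1-\tfrac32\mu+O(\varepsilon^3)\big)U_{k-1}+\tfrac32\mu\sigma^2+O(\varepsilon^{9/2}).$$
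Hence $U_k\le\sigma^2(1+O(\sqrt\varepsilon))$ for all large $k$. Then (19) gives $Q_k\le n\mu\sigma^2+O(\varepsilon^{9/2})$, and (20) gives $Y_k=O(\varepsilon^3)$, again for large $k$. The first claim follows from $\|e_k^i\|_2\le\sqrt{Z_k}+\sqrt{nY_k}$.

Under Assumption 3, (21) splits $\tilde e_k$ into two orthogonal parts. One is $\mathcal F_0$-measurable and has norm at most $2\delta/\mu+o(1)=\sigma/2+o(1)$. The other is $-\sum_j(1-\mu)^{k-j}M_j$, where $\|M_j\|_2^2\le\mu\sigma^2+O(\varepsilon^{9/2})$ for large $j$. Thus $Z_k\le(\frac14+\frac12+O(\sqrt\varepsilon))\sigma^2$ for large $k$, which proves the second claim.

*Part b).* If $\rho(\mathcal H)\ge1$, then $\mathcal E_l=\infty$. Otherwise, (5) and (18) with $t=\nu dc^2=n\mu^2K/(4p)$ give $T^{ii}\ge\mu K/(8p)$. By the arithmetic–geometric mean inequality,
$$\phi^2+T^{ii}\ge\frac{4\delta^2}{\mu^2}+2\cdot\frac{\mu K}{16p}\ge\frac34\Big(\frac{K\delta}p\Big)^{2/3}.$$
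The claim follows from (7) and the triangle inequality in $\mathbb R^2$. ∎

### D. Proof of Theorem 2, Parts c) and d)

With $p_l=K\delta_l^\circ/(s_l^3\Theta(s))$, we have $\sigma_l=\varepsilon s_l\Theta(s)^{1/3}$. So part a) proves sufficiency in both c) and d).

If (3) attains $s$ under Assumption 3, part b) gives $p_l\ge(3/4)^{3/2}K\delta_l^\circ/s_l^3-o(1)$. Summing over $l$ yields $\Theta(s)\le(4/3)^{3/2}$.

It remains to prove the lower bounds for arbitrary trackers. Let $s$ be attainable, and increase its entries by an arbitrarily small amount. For each small $\varepsilon$, there is then a $k_0$ such that
$$\|e_k^{i,l}\|_2\le\varepsilon s_l\quad\text{for all }k\ge k_0,\text{ all }i,l,\text{ and all admissible environments.}\tag{22}$$

We use independent noises $v_{2k-1}^i\sim\mathcal N(0,\varepsilon^{-2})$ and $\tilde v_k^i\sim\mathcal N(0,c^2)$. They are admissible because Assumption 2, like its counterpart in [1], bounds only the differences.

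The trajectories are built from finitely many independent *seeds*, each with density $\varphi(\zeta)\propto(1-\|\zeta\|^2)^2$ on the unit ball. Integration in polar coordinates gives
$$\mathbb E\|\nabla\log\varphi\|^2=2d(d+4)\le6d^2 .$$
The seeds and noises generate $\mathcal F_0$, and $\mathcal F_k$ adds the tracker's randomization up to round $k$. Put $q_j^l=\frac1n\sum_iP(h_j^i=l)$, so that $\sum_lq_j^l=1$.

The next lemma is the van Trees argument [13] for our measurements.

**Lemma 2:** Consider an admissible environment of this kind, a target $l$, a seed $\zeta$, and rounds $k\ge k'>k_0$. Write all positions up to round $k$ as functions of the seeds and of the measurements and randomization of earlier rounds. Suppose that $\zeta$ enters them only through additive terms $\tau_j'\zeta$ in $r_{2j-1}^l$ and $\tau_j\zeta$ in $r_{2j}^l$, for $k'\le j\le k$. Suppose also that these coefficients are deterministic and that, for some numbers $\tau_j^*$,
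$$0\le\tau_j'\le\tau_j\le\tau_j^*,\qquad \tau_j-\tau_j'=O(\varepsilon^2)\tau_j^*$$
uniformly in $j$. Then
$$\frac{\tau_k^2}{\varepsilon^2s_l^2}\le6+\frac4K\sum_{j=k'}^k(\tau_j^*)^2\big(q_j^l+O(\varepsilon^2)\big).\tag{23}$$

*Proof.* Condition on the other seeds and on the randomization. Let $\ell_t^i=\|x_t^i-r_t^l\|^2$. The joint density of $\zeta$ and the measurements up to round $k$ is $\varphi$ times a product of Gaussian densities. For fixed measurements it is continuously differentiable in $\zeta$ and has compact support. Its logarithmic gradient in $\zeta$ is
$$G=\nabla\log\varphi+\sum_{j=k'}^k\sum_i\chi_j^{i,l}\Big[\varepsilon^2v_{2j-1}^i\nabla\ell_{2j-1}^i+c^{-2}\tilde v_j^i\,\nabla(\ell_{2j}^i-\ell_{2j-1}^i)\Big].$$
Order the terms by measurement time. Each Gaussian factor is independent of its coefficient and of the preceding terms, so the terms are orthogonal. Moreover,
$$\begin{aligned}
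\nabla\ell_{2j-1}^i&=-2\tau_j'(x_{2j-1}^i-r_{2j-1}^l),\\
\nabla(\ell_{2j}^i-\ell_{2j-1}^i)&=-2\tau_j(x_{2j}^i-x_{2j-1}^i-\xi_{2j}^l)-2(\tau_j-\tau_j')(x_{2j-1}^i-r_{2j-1}^l).
\end{aligned}$$

By (2) and (22), $\|\chi_j^{i,l}(x_{2j-1}^i-r_{2j-1}^l)\|_2\le R+\varepsilon s_l+\delta_l$. Using (2) again, together with $16n\beta^2/c^2=4d^2/K$, we get
$$\mathbb E\|G\|^2\le6d^2+\frac{4d^2}K\sum_{j=k'}^k(\tau_j^*)^2\big(q_j^l+O(\varepsilon^2)\big).$$
For fixed measurements, the divergence of $e_k^{1,l}$ in $\zeta$ is $-d\tau_k$. Integration by parts gives $\mathbb E\,G^Te_k^{1,l}=d\tau_k$. The Cauchy–Schwarz inequality and (22) now yield (23). ∎

*Evasive motion.* Each target will move away from its estimate at a speed proportional to the distance. Put
$$\lambda_l=\frac{2\delta_l}{\varepsilon s_l},\qquad H=\lceil\Lambda/\varepsilon^2\rceil,$$
where $\Lambda>0$ is fixed. Choose a round $k_*$ and rounds $k_l\in(k_0,k_*]$ so that the numbers $\tau_j^l=\delta_l(1+\lambda_l)^{j-k_l}$ satisfy $1\le\tau_{k_*}^l\le1+\lambda_l$. Define the motion of each target as follows, omitting its index where this is harmless.

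- It rests before round $k_l$ and after round $k_*+H$.
- In round $k_l$, its two steps are $\delta\zeta$ and $0$, where $\zeta$ is its own seed. Put $o_{k_l}=r_0$.
- In round $j$, for $k_l<j\le k_*+H$, both steps equal $\frac\lambda2(r_{2j-2}-\pi_{j-1})$. Here $\pi_{j-1}$ is the projection of $\hat r_{j-1}^{1,l}$ onto the ball with center $o_{j-1}$ and radius $\tau_{j-1}$. Put $o_j=(1+\lambda)o_{j-1}-\lambda\pi_{j-1}$.

By induction, $r_{2j}=o_j+\tau_j\zeta$, and $o_j$ is a function of earlier measurements and randomization only. Thus $r_{2j-2}$ lies in the ball that defines $\pi_{j-1}$. Projection onto that ball does not increase the distance to $r_{2j-2}$, so
$$\|\xi_{2j-1}\|=\|\xi_{2j}\|\le\tfrac\lambda2\min\big\{2\tau_{j-1},\ \|e_{j-1}^{1,l}\|\big\}.$$

We check admissibility. For fixed $\Lambda$, the numbers $\tau_j$ with $j\le k_*+H$ are bounded uniformly in $\varepsilon$. So all steps are $O(\varepsilon^2)$ and are at most $D$ for small $\varepsilon$.

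The mean-square constraint follows by induction on $j$. Suppose that stopping all targets after round $j-1$ gives an admissible environment. It has the same residuals in round $j-1$, so (22) applies to them. Hence the steps of round $j$ satisfy $\|\xi\|_2\le\lambda_l\varepsilon s_l/2=\delta_l$.

Lemma 2 now applies with $k'=k_l$ and $\tau_j^*=\tau_j$. Here $\tau_j'=(1+\lambda/2)\tau_{j-1}$ for $j>k_l$, and $\tau_{k_l}'=\tau_{k_l}$. Put
$$\vartheta_l=1-(1+\lambda_l)^{-2}=2\lambda_l(1+O(\varepsilon^2)).$$
For $k_*<k\le k_*+H$ we have $\tau_k\ge1$. Multiplying (23) by $K\vartheta_l/(4\tau_k^2)$ gives
$$\frac{K\delta_l^\circ}{s_l^3}\le\vartheta_l\sum_{j=k_l}^k(1-\vartheta_l)^{k-j}q_j^l+O(\varepsilon^2).$$

Average this over the $H$ values of $k$. The rounds $j>k_*$ contribute at most $H^{-1}\sum_{j=k_*+1}^{k_*+H}q_j^l$, and the earlier rounds contribute at most $1/(H\vartheta_l)$. All targets move in the same environment, so we may sum over $l$:
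$$\Theta(s)\le1+\sum_l\frac1{H\vartheta_l}+O(\varepsilon^2).$$
As $\varepsilon\to0$, we have $H\vartheta_l\to4\Lambda\delta_l^\circ/s_l$. Letting $\Lambda\to\infty$ gives $\Theta(s)\le1$, which proves c).

*Preassigned motion.* Put $H_l=\lceil3\varepsilon s_l/(\sqrt2\,\delta_l)\rceil$. Take a window of $\prod_lH_l$ consecutive rounds after $k_0$, and let all targets rest outside it. For target $l$, divide the window into blocks of $H_l$ rounds. Within each block, let all steps equal $\delta_l\zeta$, with a new seed $\zeta$. Assumption 3 holds.

In the $j$-th round of a block, the coefficients of its seed are $(2j-1)\delta_l$ and $2j\delta_l$. Apply Lemma 2 at the end of the block, with $\tau_j^*=2H_l\delta_l$. Since $6/(2H_l\delta_l)^2\le1/(3\varepsilon^2s_l^2)$, we obtain
$$\frac1{H_l}\sum_{j\in\text{block}}q_j^l\ge\frac K{6H_l\varepsilon^2s_l^2}-O(\varepsilon^2)=\frac{K\delta_l^\circ}{9\sqrt2\,s_l^3}-O(\varepsilon^2).$$
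Average over the blocks, sum over $l$, and let $\varepsilon\to0$. This gives $\Theta(s)\le9\sqrt2$. Finally, $9\sqrt2/2.03^3<(4/3)^{3/2}$, which completes d). ∎

*Proof of Corollary 2.* By Hölder's inequality,
$$\sum_l(\delta_l^\circ)^{2/5}\le\big(\Theta(s)/K\big)^{2/5}\Big(\sum_ls_l^2\Big)^{3/5},$$
with equality when $s_l\propto(\delta_l^\circ)^{1/5}$. Apply Theorem 2c) and (8). ∎
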